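\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\numberwithin{equation}{section}
\def\LPRE{{\rm LPRE}}

\begin{document}

\noindent{\Large \bf \textsf{A Short Proof of Asymptotic Normality for the Least
Product Relative Error Estimator}}

\vspace{0.3in}

An elementary proof is given of the theorem of Chen, Lin, Wang and Ying that the
least product relative error estimator is asymptotically normal and that its
plug-in sandwich variance estimator is consistent. On the logarithmic scale the
loss has second derivative at least 2. The estimation error is therefore bounded
directly by the score, and no uniform convergence, convexity lemma or fixed point
theorem is needed. The observations are assumed independent and identically
distributed, with a positive definite expected design matrix and a score of mean
zero. In place of the original exponential moment condition, we only ask that the
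two matrices in the sandwich formula be finite.

\vspace{0.2in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

When a response is positive, the quality of a fit is often judged by relative
errors (Narula \& Wellington, 1977; Park \& Stefanski, 1998; Chen et al., 2010).
A natural setting for such criteria is the model
\begin{equation}\label{model}
Y_i=\exp(X_i^\top\beta_0)\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with covariates $X_i\in\mathbb R^p$, an unknown parameter $\beta_0\in\mathbb R^p$
and errors $\epsilon_i>0$. Chen et al.\ (2013) define the least product relative
error (LPRE) estimator $\hat\beta_n$ as the minimizer of
\begin{equation}\label{lpre}
\LPRE_n(\beta)=\sum_{i=1}^n
\frac{\{Y_i-\exp(X_i^\top\beta)\}^2}{Y_i\exp(X_i^\top\beta)}.
\end{equation}
Their main result, Theorem 3, concerns independent and identically distributed
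(i.i.d.) observations. Under an exponential moment condition and two
identifiability conditions, all recalled in Section 2.2, it states that
$\hat\beta_n$ is asymptotically normal and that the plug-in estimator of its
covariance matrix is consistent.

The usual proofs of such a result spend much of their effort on placing the
estimator near $\beta_0$, so that a local expansion can be used. Chen et al.\
(2013) appeal to the uniform convergence of convex functions (Rockafellar, 1970,
Theorem 10.8), which also underlies the general theory of convex M-estimation
(Haberman, 1989; Niemiro, 1992; Hjort \& Pollard, 1993; Brunel, 2025).
Kuchibhotla (2018) treats smooth losses by the Banach fixed point theorem.

We show that for the LPRE this stage can be left out. The score equation can be
written exactly as a linear system of weighted least squares type, with all
weights at least 2 wherever $\hat\beta_n$ may lie. This gives the root-$n$ rate at
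once. All residuals are then close to the true errors, and one scalar inequality
yields both the normal limit and the consistency of the variance estimator.

The individual devices are known. The linear system and the resulting error bound
appear, for strongly convex losses, in El Karoui (2013, Proposition 2.1).
Comparing second derivatives through their ratio is the idea of Bach (2010), and
Kuchibhotla (2018, Corollary 3.1) controls that ratio by the largest covariate
norm, as we do. Our contribution is to notice that the LPRE loss admits both
devices and that together they prove the whole theorem in a few lines. None of
these results is assumed below.

Section 2 contains the proof, Section 3 compares it with the other approaches, and
Section 4 comments on its scope.

\section{Least product relative error on the logarithmic scale}

With $r_i=\log Y_i-X_i^\top\beta$, the criterion (\ref{lpre}) becomes
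\[
\LPRE_n(\beta)=\sum_{i=1}^n(e^{r_i}+e^{-r_i}-2).
\]
The first two derivatives of the loss $e^u+e^{-u}-2$ are
\[
\psi(u)=e^u-e^{-u},\qquad \psi'(u)=e^u+e^{-u}\ge2.
\]
For $g=\psi'$ and for $g=\psi^2$, and for all real $u$ and $v$,
\begin{equation}\label{scalar}
|g(v)-g(u)|\le(e^{2|v-u|}-1)\,\psi'(u)^2.
\end{equation}
Indeed, $\psi'(v)/\psi'(u)$ is a weighted average of $e^{v-u}$ and $e^{u-v}$, so
both this ratio and its square are within $e^{2|v-u|}-1$ of $1$. Since
$\psi'\le(\psi')^2$ and $\psi^2=(\psi')^2-4$, (\ref{scalar}) follows.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and
$\lambda_n$ is the smallest eigenvalue of $n^{-1}\sum_{i=1}^nX_iX_i^\top$.

\subsection{Estimation}

No probability is used in this subsection. Suppose that $\lambda_n>0$. The
criterion is at least $\sum_ir_i^2$, which tends to infinity with $\|\beta\|$, and
its Hessian $\sum_iX_iX_i^\top\psi'(r_i)$ is positive definite. Hence it has
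exactly one minimizer $\hat\beta_n$. Put
\[
u_i=\log\epsilon_i,\qquad \hat u_i=\log Y_i-X_i^\top\hat\beta_n,\qquad
S_n=\frac1n\sum_{i=1}^nX_i\psi(u_i).
\]
As $u_i-\hat u_i=X_i^\top(\hat\beta_n-\beta_0)$, the mean value theorem in one
variable gives, for each $i$, a point $\tilde u_i$ between $u_i$ and $\hat u_i$
with
\[
\psi(u_i)-\psi(\hat u_i)=\psi'(\tilde u_i)X_i^\top(\hat\beta_n-\beta_0).
\]
Multiply by $X_i$ and average over $i$. The gradient of the criterion vanishes at
$\hat\beta_n$, that is, $\sum_iX_i\psi(\hat u_i)=0$, and so
\begin{equation}\label{linear}
S_n=\tilde D(\hat\beta_n-\beta_0),\qquad
\tilde D=\frac1n\sum_{i=1}^nX_iX_i^\top\psi'(\tilde u_i).
\end{equation}
Because $\psi'\ge2$, every eigenvalue of the symmetric matrix $\tilde D$ is at
least $2\lambda_n$. We have proved the following.

\medskip
{\bf Theorem 1.} {\it For every sample with $\lambda_n>0$, the criterion
(\ref{lpre}) has a unique minimizer $\hat\beta_n$, and}
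\begin{equation}\label{bound}
\|\hat\beta_n-\beta_0\|\le\frac{\|S_n\|}{2\lambda_n}.
\end{equation}

{\it Remark 1.} On $\{\lambda_n>0\}$, $\hat\beta_n$ is a smooth function of the
data by the implicit function theorem. The weight $\psi'(\tilde u_i)$ is a
difference quotient of $\psi$, or $\psi'(u_i)$ if $\hat u_i=u_i$. Thus
$\hat\beta_n$ and $\tilde D$ are measurable. On $\{\lambda_n=0\}$ the estimators
may be given any fixed values.

\subsection{Large sample properties}

Let the pairs $(X_i,\epsilon_i)$ be i.i.d.\ copies of $(X,\epsilon)$, where
$\epsilon$ may depend on $X$. We work with three conditions.

\medskip
Condition A1. $E(XX^\top)$ is finite and positive definite.

Condition A2. $X(\epsilon-1/\epsilon)$ is integrable and has mean zero.

Condition A3. $E\{\|X\|^2(\epsilon+1/\epsilon)^2\}<\infty$.
\medskip

These are implied by the conditions of Chen et al.\ (2013), who assume that
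$E(XX^\top)$ is positive definite (C2), that $E(\epsilon|X)=E(1/\epsilon|X)$ (C3),
and that
\[
E\{(\epsilon+1/\epsilon)^k\exp(\delta\|X\|)\}<\infty\quad\text{for some }\delta>0,
\]
with $k=1$ for consistency (C1) and $k=2$ for asymptotic normality (C1*). To see
this, note that $\epsilon+1/\epsilon\ge2$ and that $\|X\|$ and $\|X\|^2$ are
bounded by a multiple of $\exp(\delta\|X\|)$. Hence C1, C2 and C3 give A1 and A2,
while C1* gives C1 and A3.

\medskip
{\bf Theorem 2.} {\it If A1 and A2 hold, in particular if C1, C2 and C3 hold, then
$\hat\beta_n\to\beta_0$ almost surely.}

\medskip
{\it Proof.} \ By the strong law of large numbers, almost surely $S_n\to0$ and
$\lambda_n$ tends to the smallest eigenvalue of $E(XX^\top)$, which is positive.
Apply (\ref{bound}). \hfill$\Box$

\medskip
The main theorem involves the matrices
\[
D=E\{XX^\top(\epsilon+1/\epsilon)\},\qquad V=E\{XX^\top(\epsilon-1/\epsilon)^2\}.
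\]
Condition A3 says exactly that both are finite, since $\psi'$ and $\psi^2$ are at
most $(\psi')^2$, while $(\psi')^2\le\psi^2+2\psi'$. Under A1 and A3, $D$ is
positive definite because $\epsilon+1/\epsilon\ge2$. In our notation, the plug-in
estimators of Chen et al.\ (2013) are
\[
\hat D=\frac1n\sum_{i=1}^nX_iX_i^\top\psi'(\hat u_i),\qquad
\hat V=\frac1n\sum_{i=1}^nX_iX_i^\top\psi(\hat u_i)^2.
\]

{\bf Theorem 3.} {\it If A1, A2 and A3 hold, in particular if C1*, C2 and C3 hold,
then
\[
\sqrt n(\hat\beta_n-\beta_0)\to N(0,D^{-1}VD^{-1})\quad\text{in distribution},
\]
and $\hat D^{-1}\hat V\hat D^{-1}\to D^{-1}VD^{-1}$ in probability.}

\medskip
{\it Proof.} \ By the central limit theorem, $\sqrt nS_n\to N(0,V)$ in
distribution. Since $\lambda_n$ has a positive limit, (\ref{bound}) gives
$\|\hat\beta_n-\beta_0\|=O_p(n^{-1/2})$. For every $\eta>0$, the union bound and
Markov's inequality give
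\[
P\Bigl(\max_{i\le n}\|X_i\|>\eta\sqrt n\Bigr)
\le\eta^{-2}E\{\|X\|^2I(\|X\|>\eta\sqrt n)\}\to0.
\]
Therefore
\[
m_n\equiv\max_{i\le n}|\hat u_i-u_i|
\le\|\hat\beta_n-\beta_0\|\max_{i\le n}\|X_i\|=o_p(1).
\]
Each of $\tilde D$, $\hat D$ and $\hat V$ has the form
$n^{-1}\sum_iX_iX_i^\top g(v_i)$, with $g=\psi'$ or $g=\psi^2$ and with
$|v_i-u_i|\le m_n$. By (\ref{scalar}),
\begin{equation}\label{replace}
\Bigl\|\frac1n\sum_{i=1}^nX_iX_i^\top\{g(v_i)-g(u_i)\}\Bigr\|
\le(e^{2m_n}-1)\,\frac1n\sum_{i=1}^n\|X_i\|^2\psi'(u_i)^2,
\end{equation}
and the right side is $o_p(1)$ by A3. The law of large numbers for the i.i.d.\
matrices $X_iX_i^\top g(u_i)$ now shows that $\tilde D\to D$, $\hat D\to D$ and
$\hat V\to V$ in probability. This proves the second assertion. The first follows
from Slutsky's theorem, since
$\sqrt n(\hat\beta_n-\beta_0)=\tilde D^{-1}\sqrt nS_n$ by (\ref{linear}).
\hfill$\Box$

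\medskip
{\it Remark 2.} If in addition $E\|X\|^4<\infty$, as is the case under C1*, the
variance estimator converges almost surely. For then
$\max_{i\le n}\|X_i\|\le(\sum_{i\le n}\|X_i\|^4)^{1/4}=O(n^{1/4})$ almost surely.
Also $n^{1/4}S_n\to0$ almost surely by Kolmogorov's variance criterion, because
$V$ is finite and $\sum_nn^{-3/2}<\infty$. Thus $m_n$ and the right side of
(\ref{replace}) tend to zero almost surely.

\section{Comparison with other approaches}

The proof of Chen et al.\ (2013) is given in outline and has two stages. The first
establishes consistency. One shows that the expected criterion is finite and
differentiable near $\beta_0$, with $\beta_0$ as its unique minimizer, passes from
pointwise to uniform convergence by Rockafellar's theorem, and deduces that the
minimizers converge. The second stage expands the score. It produces averages
evaluated at data-dependent parameter values, for which the law of large numbers
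has to be supplemented by uniform control over a neighborhood of $\beta_0$. In
Section 2 the first stage is absent, since the expansion (\ref{linear}) itself
gives consistency and the rate. In the second, (\ref{replace}) reduces everything
to i.i.d.\ averages at the single point $\beta_0$.

Hjort \& Pollard (1993, Theorem 2.1) obtain the rate and the normal limit
together. They use a uniform convergence lemma for random convex functions, a
lemma on the nearness of minimizers, and expansions for the mean and variance of a
remainder term. The convergence of $\hat D$ and $\hat V$ would then need a separate
argument. Here that argument is the same line as the one for $\tilde D$, and the
other steps are not needed.

Both of these proofs work with the expected criterion, which need not be finite
near $\beta_0$ under A1--A3. For example, let $X=(1,Z)^\top$, where $Z$ has the $t$
distribution with five degrees of freedom, and let $\log\epsilon$ be standard
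normal and independent of $Z$. Then A1--A3 hold. But $E\exp(cZ)=\infty$ for all
$c\ne0$, so $E\{\LPRE_n(\beta)\}=\infty$ whenever the slope in $\beta$ differs from
the true slope. Designs of this kind are used in the LPRE simulations of Wang et
al.\ (2022).

The closest approach is that of Kuchibhotla (2018, Corollary 3.1), which also
avoids the expected criterion. It applies to the LPRE loss and can be used to derive
the normal limit under A1--A3, so we do not claim that the weaker moment condition
is beyond existing theory. That result constructs a root of the score as the fixed
point of a contraction on a small ball, on an event where the Hessian varies little
over the ball. The inequality $\psi'\ge2$ makes the contraction, the ball and the
event unnecessary: (\ref{linear}) and (\ref{bound}) hold for every sample with a
nonsingular design.

\section{Concluding remarks}

For i.i.d.\ data satisfying A1--A3, the normal limit of the LPRE estimator and the
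consistency of its variance estimator follow from the mean value theorem, the law
of large numbers and the central limit theorem. Two properties of the loss make this
possible. Its second derivative is bounded away from zero, and a shift of the
argument by $t$ changes that derivative by a factor of at most $e^{|t|}$. The
argument does not cover nonsmooth criteria such as the least absolute relative
error of Chen et al.\ (2010), and we have not treated the general relative error
criteria or the tests discussed by Chen et al.\ (2013).

\section*{References}
{\small
\begin{description}

\item Bach, F. (2010). Self-concordant analysis for logistic regression.
\textit{Electron. J. Statist.} \textbf{4}, 384--414.

\item Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under
convexity. arXiv:2511.04612.

\item Chen, K., Guo, S., Lin, Y., and Ying, Z. (2010). Least absolute relative
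error estimation. \textit{J. Am. Statist. Assoc.} \textbf{105}, 1104--1112.

\item Chen, K., Lin, Y., Wang, Z., and Ying, Z. (2013). Least product relative
error estimation. arXiv:1309.0220. Published in \textit{J. Multivariate Anal.}
\textbf{144} (2016), 91--98. Numbering refers to the arXiv version.

\item El Karoui, N. (2013). Asymptotic behavior of unregularized and
ridge-regularized high-dimensional robust regression estimators: rigorous results.
arXiv:1311.2445.

\item Haberman, S. J. (1989). Concavity and estimation. \textit{Ann. Statist.}
\textbf{17}, 1631--1661.

\item Hjort, N. L., and Pollard, D. (1993). Asymptotics for minimisers of convex
processes. \textit{Technical report}, available as arXiv:1107.3806.

\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth
M-estimators. arXiv:1809.05172.

\item Narula, S. C., and Wellington, J. F. (1977). Prediction, linear regression
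and the minimum sum of relative errors. \textit{Technometrics} \textbf{19},
185--190.

\item Niemiro, W. (1992). Asymptotics for M-estimators defined by convex
minimization. \textit{Ann. Statist.} \textbf{20}, 1514--1533.

\item Park, H., and Stefanski, L. A. (1998). Relative-error prediction.
\textit{Statist. Probab. Lett.} \textbf{40}, 227--236.

\item Rockafellar, R. T. (1970). \textit{Convex Analysis}. Princeton University
Press, Princeton, N.J.

\item Wang, T., Zhang, H., and Sun, L. (2022). Renewable learning for
multiplicative regression with streaming datasets. arXiv:2210.05149.

\end{description}
}

\end{document}
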